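# How Much Does Adaptivity Help in Testing Two Hypotheses?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must decide between two hypotheses from $n$ observations, each produced by one of $K$ experiments of its choice. Choosing the experiments adaptively is known to leave the error exponent $C$ unchanged. We determine how much it improves the error probability itself. For $K\ge3$ and bounded log-likelihood ratios, the largest possible improvement is a factor $\exp\Theta(\min\{K^{2/3}n^{1/3},\sqrt n\})$. For a fixed family, the answer depends on the number of distinct exponential tilts at which $C$ is attained. The optimal error has order $n^{-1/2}e^{-nC}$ with one tilt and $n^{-3/2}e^{-nC}$ with two, under a nondegeneracy condition. With three or more it is $e^{-nC-(\kappa+o(1))n^{1/3}}$, and we compute $\kappa$.

## 1 Introduction

Choosing what to measure is part of many learning problems, including best-arm identification, diagnosis and channel discrimination. The simplest version has two hypotheses, finitely many experiments and a fixed number of observations. It goes back to Bradt and Karlin [6], and Chernoff [9] studied its sequential counterpart. Dynamic programming gives an optimal design but says little about the size of its error.

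The main general result is negative. Repeating one experiment attains the same error exponent as the best adaptive design [12, 17]. On the other hand, adaptivity strictly helps in small examples [11]. These facts allow the ratio of the two optimal errors to be anything from bounded to $e^{o(n)}$. To our knowledge, its order of growth has not been determined.

We find its worst-case order, which is superpolynomial as soon as three experiments are available. We also identify exactly which families have a superpolynomial gain. The gain comes from experiments that attain the same exponent at different tilts: switching between them penalizes the fluctuations of the log-likelihood ratio that lead to an error. Section 4 states the results, and the appendix contains the proofs.

## 2 Active Testing with a Fixed Budget

### 2.1 Experiments and designs

Let $\mathcal A$ be a finite family of experiments. Experiment $a$ returns an observation with law $P_a$ under the first hypothesis and $Q_a\ne P_a$ under the second. We assume throughout that
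$$L_a=\log\frac{dQ_a}{dP_a}\quad\text{satisfies}\quad |L_a|\le D .$$
This covers every pair of finite channels with the same zero pattern, after discarding the uninformative inputs.

An *adaptive* design chooses each experiment from the previous observations. A *nonadaptive* design chooses all $n$ in advance. Under the uniform prior, let $p_n$ and $p_n^{\rm na}$ be the smallest error probabilities in the two classes. Randomized designs are mixtures of deterministic ones and do not help.

If $S_n$ is the sum of the observed log-likelihood ratios, a design followed by the Bayes decision has error $\frac12\mathbb E_P\min(1,e^{S_n})$.

### 2.2 Error exponents and their limitations

**Chernoff information.** The function $\Lambda_a(s)=\log\mathbb E_{P_a}e^{sL_a}$ is strictly convex and vanishes at $0$ and $1$. Its minimizer $s(a)\in(0,1)$ is the *tilt* of $a$. Put
$$\sigma^2(a)=\Lambda_a''(s(a)),\qquad C=\max_a\,[-\Lambda_a(s(a))].$$
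An experiment attaining this maximum is *optimal*. Repeating it gives the error exponent $C$ [8].

**Nonadaptive designs.** The classical tilting argument [2] gives $p_n^{\rm na}\asymp n^{-1/2}e^{-nC}$. Lemma 4 records the version we need.

**Adaptive designs.** Hayashi [12] and Nitinawarat, Atia and Veeravalli [17] proved that $p_n=e^{-nC+o(n)}$. For coding two messages with feedback, see also Berlekamp [5]. In channel coding near capacity, Wagner, Shende and Altuğ [19] used feedback to exploit tied inputs with different variances. The gains below come from different tilts and need no difference of variances.

## 3 The Optimality Front of a Testing Problem

**A control problem.** Define
$$T_aF(x)=e^C\,\mathbb E_{P_a}F(x+L_a),\qquad v_0(x)=\min(1,e^x),\qquad v_{n+1}=\min_aT_av_n .$$
Backward induction gives $p_n=\frac12e^{-nC}v_n(0)$.

Let $g_a=C+\Lambda_a\ge0$, and let $\mathbb E_{a,s}$ denote expectation under the law with density $e^{sL_a-\Lambda_a(s)}$ relative to $P_a$. Then
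$$T_a[e^{s\,\cdot}F](x)=e^{sx+g_a(s)}\,\mathbb E_{a,s}F(x+L_a).\tag{1}$$
If $a$ is optimal and $s=s(a)$, then $g_a(s)=0$, and $L_a$ has tilted mean $0$ and tilted variance $\sigma^2(a)$.

**The front.** Replacing $v_0$ by $e^{sx}$ gives an entropic-risk problem, solved by repeating a minimizer of $g_a(s)$. Marthe, Bounan, Garivier and Vernade [15] call the collection of entropic-optimal policies over all parameters the *optimality front*. They use it for tail objectives through generalized policy improvement [3]. Our upper bounds apply that principle repeatedly along the trajectory. Only the following part of the front matters.

**Definition (Contact points).** The contact points $s_1<\dots<s_m$ are the zeros of $\min_ag_a$, that is, the distinct tilts of the optimal experiments. Let $\bar\sigma_i^2$ and $\underline\sigma_i^2$ be the largest and smallest values of $\sigma^2(a)$ among optimal experiments with tilt $s_i$. Set $\rho=\max_i\bar\sigma_i^2/\underline\sigma_i^2$.

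In particular, $\rho=1$ whenever the optimal experiments have distinct tilts.

## 4 The Value of Adaptivity

### 4.1 The largest possible gain

**Theorem 1.** Fix $D>0$. For all $K\ge3$ and $n\ge n_0(D)$,
$$\sup_{|\mathcal A|\le K}\ \log\frac{p_n^{\rm na}}{p_n}\ \asymp\ \min\{K^{2/3}n^{1/3},\ \sqrt n\}.$$
The supremum is over families with $|L_a|\le D$, and the implied constants depend only on $D$. Experiments with three outcomes suffice for the lower bound.

### 4.2 A trichotomy for fixed families

For $m\ge3$, set $\kappa_1=\kappa_m=0$ and let $\kappa_2,\dots,\kappa_{m-1}\ge0$ minimize
$$\frac12\sum_{i<m}\frac{(\kappa_{i+1}-\kappa_i)^2}{s_{i+1}-s_i}-\pi\sqrt6\sum_{1<i<m}\bar\sigma_i\sqrt{\kappa_i}.$$
This function is strictly convex and coercive. Its unique minimizer has positive coordinates, because the square root has infinite slope at zero. Thus, for $1<i<m$,
$$W_i:=\frac{\kappa_i-\kappa_{i-1}}{s_i-s_{i-1}}+\frac{\kappa_i-\kappa_{i+1}}{s_{i+1}-s_i}>0,\qquad \kappa_iW_i^2=\frac{3\pi^2\bar\sigma_i^2}{2}.\tag{2}$$
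Write $\kappa=\max_i\kappa_i$.

**Theorem 2.** Fix a family $\mathcal A$ with $m$ contact points.

1. If $m=1$, then $n^{-\rho/2}\lesssim e^{nC}p_n\lesssim n^{-1/2}$.
2. If $m=2$, then $n^{-3\rho/2}\lesssim e^{nC}p_n\lesssim n^{-3/2}$.
3. If $m\ge3$, then $\log p_n=-nC-(\kappa+o(1))\,n^{1/3}$.

The gain is therefore superpolynomial if and only if $m\ge3$. When $\rho=1$, the theorem gives the following comparison.

| Contact points | $p_n^{\rm na}/p_n$ | Extra nonadaptive observations needed |
|---|---|---|
| $1$ | $\Theta(1)$ | $O(1)$ |
| $2$ | $\Theta(n)$ | $C^{-1}\log n+O(1)$ |
| $\ge3$ | $e^{(\kappa+o(1))n^{1/3}}$ | $(\kappa/C+o(1))n^{1/3}$ |

For $m=3$, equation (2) gives
$$\kappa=\Big(\frac{3\pi^2\bar\sigma_2^2}{2}\Big)^{1/3}\Big(\frac{(s_2-s_1)(s_3-s_2)}{s_3-s_1}\Big)^{2/3}.$$

### 4.3 The designs

**Two contact points.** Use an optimal experiment with tilt $s_1$ when the current log-likelihood ratio is nonnegative, and one with tilt $s_2$ otherwise. After tilting, the process is an oscillating random walk [13] that loses weight when it changes sign. It must also finish near zero to contribute to the error. The two requirements together produce the factor $n^{-3/2}$.

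**Three or more contact points.** The design works in stages. It uses an interior contact point while the walk stays in a window, and moves to a neighboring contact point when the walk leaves it. With $t$ observations remaining, the window for $s_i$ has width about $W_it^{1/3}$. Staying inside costs the tilted walk about $\pi^2\bar\sigma_i^2/(2W_i^2t^{2/3})$ per step. By (2), these costs sum to $\kappa_in^{1/3}$.

Ballot and confinement estimates produce the same exponents $3/2$ and $1/3$, and the same number $3\pi^2/2$, in the study of branching processes [7, 10, 14]. To prove matching lower bounds against every design, we construct log-concave functions whose logarithmic slope passes slowly through each contact point.

## 5 Example: Two Bernoulli Arms

**Corollary 3.** Two Bernoulli arms have known means $p\ne q$ in $(0,1)$, in unknown order. Let $C$ be the Chernoff information between the two laws. If $p+q\ne1$, the optimal probability of misidentifying the better arm after $n$ pulls is $\Theta(n^{-3/2}e^{-nC})$. The best nonadaptive design has error $\Theta(n^{-1/2}e^{-nC})$.

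The optimal order is attained by always pulling the arm currently believed to have the smaller variance. This rule does not depend on the budget. The tie between the two experiments is forced by symmetry, so it requires no tuning of $p$ and $q$.

## 6 Limitations and Discussion

**Equal tilts with unequal variances.** If $m\le2$ and $\rho>1$, we prove polynomial bounds on the prefactor but do not identify its degree. Controlled martingales have anomalous local exponents [1], and we expect such exponents here. Theorem 1 and the case $m\ge3$ have no such restriction.

**Approximate ties.** Three contact points require a coincidence of exponents. However, a learner can equalize exponents by discarding observations at random (Appendix B). Any three experiments with distinct tilts therefore achieve error $e^{-nC_{\min}-\Omega(n^{1/3})}$, where $C_{\min}$ is the least of their Chernoff informations.

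**Scope.** We do not treat unbounded likelihood ratios or more than two hypotheses.

## 7 Conclusion

Adaptivity leaves the exponent of a binary test unchanged, yet it can reduce the error by a stretched-exponential factor. We determined the worst-case order of the logarithm of this factor for every $K\ge3$. For a fixed family, the number of contact points decides whether the gain is superpolynomial, and their locations and variances then give its leading constant.

## Appendix A. Basic Estimates

Write $M_a(s)=\mathbb E_{a,s}L_a^2\le D^2$. The letter $c$ denotes a positive constant that may change between occurrences.

### A.1 Nonadaptive designs

**Lemma 4.** For some $c_D>0$, every family satisfies $c_Dn^{-1/2}\le e^{nC}p_n^{\rm na}\le1/2$. For a fixed family, $e^{nC}p_n^{\rm na}=O(n^{-1/2})$.

*Proof.* Given $a_1,\dots,a_n$, let $s\in(0,1)$ minimize $\sum_j\Lambda_{a_j}$, and tilt all observations by $s$. Twice the error equals
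$$e^{\sum_j\Lambda_{a_j}(s)}\,\tilde{\mathbb E}\min(e^{-sS_n},e^{(1-s)S_n})\ \ge\ e^{-nC}\,\tilde{\mathbb E}e^{-|S_n|}.$$
The tilted sum is centered, with variance $V\le nD^2$. By the Berry–Esseen theorem [4], its distribution function is within $O(D/\sqrt V)$ of the Gaussian one.

Take a large absolute constant $B$. If $\sqrt V\ge BD$, then $\tilde{\mathbb P}(|S_n|\le BD)\ge D/\sqrt V\ge n^{-1/2}$. Otherwise Chebyshev's inequality gives $\tilde{\mathbb P}(|S_n|\le2BD)\ge3/4$. This proves the lower bound.

For the upper bounds, repeat an optimal experiment. The integrand is at most $1$ and decays exponentially in $|S_n|$. Every unit interval has tilted probability $O(n^{-1/2})$. ∎

### A.2 Lower bounds for all designs

**Lemma 5.** Let $f$ be differentiable, with $f'$ being $R$-Lipschitz on $[x-D,x+D]$. For $s=f'(x)$ and every $a$,
$$\log T_ae^f(x)\ge f(x)+g_a(s)-\tfrac12RM_a(s).$$

*Proof.* Use $f(x+L_a)\ge f(x)+sL_a-RL_a^2/2$, tilt by $s$, and apply Jensen's inequality. ∎

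**Lemma 6.** For $n\ge n_0$, let $\Gamma_n\in C^2[0,1]$ have $\Gamma_n''=1/R_n$, where $R_n>0$ is $\lambda_n$-Lipschitz. Suppose that, for all $a$ and $s\in[0,1]$,
$$\Gamma_{n+1}(s)-\Gamma_n(s)\le g_a(s)-\tfrac12e^{\lambda_nD}R_n(s)M_a(s).\tag{3}$$
Put $f_n(x)=\min_{s\in[0,1]}[sx+\Gamma_n(s)]$. If $v_{n_0}\ge\theta e^{f_{n_0}}$ for some $\theta>0$, then $v_n\ge\theta e^{f_n}$ for all $n\ge n_0$.

*Proof.* The minimizer $s_x$ equals $f_n'(x)$. It satisfies $ds_x/dx=-R_n(s_x)$ while in $(0,1)$, and is constant on each remaining half-line. Hence $x\mapsto\log R_n(s_x)$ is $\lambda_n$-Lipschitz, and $f_n'$ is $e^{\lambda_nD}R_n(s_x)$-Lipschitz on $[x-D,x+D]$. Lemma 5 and (3) give
$$\log T_ae^{f_n}(x)\ge s_xx+\Gamma_{n+1}(s_x)\ge f_{n+1}(x).$$
Conclude by induction. ∎

Suppose that a $\lambda$-Lipschitz function $R>0$ satisfies $\frac12e^{\lambda D}RM_a-g_a\le\mu$ on $[0,1]$ for every $a$. Solve $\Gamma''=1/R$ with $\Gamma(0)=\Gamma(1)=0$, so that $\Gamma\ge-\frac14\int_0^1ds/R$. For $\Gamma_n=\Gamma-n\mu$ we have $e^{f_0}\le v_0$. Lemma 6 yields
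$$v_n(x)\ge v_0(x)\exp\Big(-n\mu-\frac14\int_0^1\frac{ds}{R(s)}\Big).\tag{4}$$
The constant choice $R=1/(D\sqrt n)$ gives
$$v_n(x)\ge v_0(x)\,e^{-D\sqrt n}.\tag{5}$$
Since $e^{f_{n_0}}\le v_0\,e^{\max\{\Gamma_{n_0}(0),\Gamma_{n_0}(1)\}}$, inequality (5) always supplies a $\theta$ for Lemma 6. Thus (3), for all large $n$, implies
$$\log v_n(0)\ge\min_s\Gamma_n(s)-O(1).\tag{6}$$

### A.3 Improvement by switching

Call $b$ *valid for $i$ at time $k$* if $v_k(x)\le e^{s_ix-b}$ for all $x$. Every $b\le0$ is valid at time $0$. By (1), validity persists at later times.

**Lemma 7.** For $\varepsilon\in(0,1)$ there are $w_0,B_0>0$, depending only on $\varepsilon$ and $D$, with the following property. Let $1<i<m$, and let $b_j$ be valid for $j$ at time $k$, for $j=i-1,i,i+1$. If
$$w\ge\max\Big\{w_0,\ \frac{b'-b_{i-1}}{s_i-s_{i-1}}+\frac{b'-b_{i+1}}{s_{i+1}-s_i}\Big\},$$
then
$$\min\Big\{b',\ b_i+(1-\varepsilon)\frac{\pi^2\bar\sigma_i^2N}{2w^2}\Big\}-B_0$$
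is valid for $i$ at time $k+N$.

*Proof.* The set $I=\{x:s_ix-b'<s_jx-b_j\text{ for }j=i\pm1\}$ is an interval of length at most $w$. Put $u_t(x)=e^{-s_ix}v_{k+t}(x)$. Then $u_0\le e^{-b_i}$, and the neighboring bounds give $u_t\le e^{-b'}$ outside $I$ for all $t\ge0$.

Choose an optimal experiment with tilt $s_i$ and variance $\bar\sigma_i^2$, and let $\xi$ be its tilted increment. By (1), $u_{t+1}(x)\le\mathbb Eu_t(x+\xi)$. Stopping the walk when it leaves $I$ gives
$$u_N(x)\le e^{-b'}+e^{-b_i}\,\mathbb P_x(\text{the walk stays in }I\text{ up to time }N).$$

It remains to prove a standard confinement estimate (compare [16]). Translate $I$ into $[-w/2,w/2]$, and let $\omega=(1-\varepsilon/3)\pi/w$. For $w\ge w_0$, the function $\cos\omega x$ is at least some $c_\varepsilon>0$ on $|x|\le w/2+D$. For $x\in I$ and $w_0$ large enough, Taylor's formula gives
$$\mathbb E\cos\omega(x+\xi)\le\Big(1-\frac{\omega^2\bar\sigma_i^2}2\Big)\cos\omega x+\frac{\omega^3D\bar\sigma_i^2}6\le e^{-(1-\varepsilon/3)\omega^2\bar\sigma_i^2/2}\cos\omega x .$$
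Iterating bounds the probability of staying by $c_\varepsilon^{-1}\exp(-(1-\varepsilon)\pi^2\bar\sigma_i^2N/(2w^2))$. Take $B_0=\log(1+1/c_\varepsilon)$. ∎

## Appendix B. Proof of Theorem 1

All constants in this section depend only on $D$.

**Upper bound on the gain.** Two tilts of $P_a$ with parameters in $[0,1]$ have density ratio between $e^{-2D}$ and $e^{2D}$. On $[0,1]$ we therefore have $M_a\le e^{2D}\sigma^2(a)$ and $\Lambda_a''\ge e^{-2D}\sigma^2(a)$. It follows that
$$g_a(s)\ge\tfrac12e^{-4D}(s-s(a))^2M_a(s).$$
Take $R(s)=e^{-6D}\min_a[(s-s(a))^2+\omega^2]$. This function is $2$-Lipschitz, and (4) applies with $\mu=O(\omega^2)$. Moreover, $\int_0^1ds/R\le e^{6D}K\pi/\omega$.

With $\omega=(K/n)^{1/3}$ we obtain $\log v_n(0)\ge-O(K^{2/3}n^{1/3})$. Combine this with (5) and Lemma 4.

**A family with many contact points.** Consider a binary experiment whose log-likelihood ratio takes the values $u$ and $-u'$, with $u,u'>0$. Their $P$-probabilities are proportional to $1-e^{-u'}$ and $e^u-1$. Solving $\Lambda'(s)=0$ gives its tilt:
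$$s=\frac12+\frac{H(u)-H(u')}{u+u'},\qquad H(y)=\log\frac{\sinh(y/2)}{y/2}.\tag{7}$$
The function $H$ is strictly increasing on $(0,\infty)$. For $u\in[D/3,2D/3]$ and $u'=D-u$, these tilts fill an interval of positive length.

Now replace the observation by a blank symbol with probability $1-\theta$, under both hypotheses. This changes $e^\Lambda$ to $1-\theta+\theta e^\Lambda$ and preserves the tilt. Choose $\theta=\theta(u)$ to lower every Chernoff information to their common minimum, which is positive. By compactness, the resulting tilted variances are bounded below.

Keep $m=\min\{K,\lceil n^{1/4}\rceil\}\ge3$ of these experiments, with tilts equally spaced across the interval. The spacing is $\Theta(1/m)$.

**Lower bound on the gain.** Let $y_i=-1+2(i-1)/(m-1)$, let $A$ be a positive integer, and use Lemma 7 with $\varepsilon=1/2$. We claim that, for some $N=O((m+A/m)^2)$,
$$j-Ay_i^2\ \text{ is valid for }i\text{ at time }jN\qquad(1\le i\le m,\ 0\le j\le A).$$
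For $j=0$, and for $i\in\{1,m\}$, these numbers are nonpositive.

For the induction step at an interior $i$, take $b'=j+1+B_0-Ay_i^2$. The two numerators in Lemma 7 sum to $2(1+B_0)+8A/(m-1)^2$. Hence we may take $w=O(m+A/m)$. Some $N=O(w^2)$ makes the confinement term at least $1+B_0$, which proves the claim.

Some $i$ has $|y_i|\le1/3$. Thus $v_n(0)\le e^{-8A/9}$ whenever $n\ge AN$, and $AN=O(Am^2+A^3/m^2)$. Since $m^4=O(n)$, we may take $A=\lfloor c(m^2n)^{1/3}\rfloor$. By Lemma 4,
$$\log(p_n^{\rm na}/p_n)\ge\tfrac89A-\tfrac12\log n-O(1),$$
which has the required order for $n\ge n_0(D)$. ∎

## Appendix C. Proof of Theorem 2 for $m\ge3$

From now on, constants may depend on the family.

### C.1 Upper bound

Fix $\theta\in(0,1)$, and use Lemma 7 with $1-\varepsilon=\theta^2$. Choose an integer $J$ such that $(1-\theta)\kappa_iJ\ge B_0+1$ for all interior $i$. For a large $j_0$, put $B=\theta\kappa j_0J$. We show that
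$$\theta\kappa_ijJ-B\ \text{ is valid for }i\text{ at time }(jJ)^3\qquad(j\ge j_0).$$
These numbers are nonpositive when $j=j_0$ or $i\in\{1,m\}$.

For the induction step at an interior $i$, take $b'=\theta\kappa_i(j+1)J-B+B_0$. The window has width $w=\theta jJW_i+O(1)$, where the remainder depends on neither $j$ nor $B$. The stage has length $N=(3j^2+3j+1)J^3$. By (2), the confinement term tends to
$$\frac{3\pi^2\bar\sigma_i^2J}{2W_i^2}=\kappa_iJ$$
as $j\to\infty$. It therefore exceeds $\theta\kappa_iJ+B_0$ for all $j\ge j_0$, if $j_0$ is large. This completes the induction.

Since validity persists, $\log v_n(0)\le-\theta\kappa n^{1/3}+O(1)$. Let $\theta\uparrow1$.

### C.2 Lower bound

Fix $\varepsilon\in(0,1)$. Put $\omega_i=\pi/W_i$ for interior $i$, and $\omega_1=\omega_m=\varepsilon$. Define
$$R_n(s)=(1-\varepsilon)\min\Big\{\delta^2,\ \min_i\big[(s-s_i)^2+\omega_i^2n^{-2/3}\big]\Big\}.$$
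This function is $2\delta$-Lipschitz.

**The right side of (3).** For sufficiently small $\delta$ there is $c_0>0$ such that, for all $a$ and $s\in[0,1]$,
$$g_a-\tfrac12e^{2\delta D}R_nM_a\ge\begin{cases}c_0(s-s_i)^2-\frac12\bar\sigma_i^2\omega_i^2n^{-2/3}&\text{if }|s-s_i|\le\delta,\\ c_0&\text{if }\min_i|s-s_i|>\delta.\end{cases}\tag{8}$$

To see this, choose $\delta_1$ smaller than half of every gap between contact points. Take it small enough that, if $a$ is optimal with tilt $s_i$, $|s-s_i|\le\delta_1$ and $\delta\le\delta_1$, then
$$g_a(s)\ge\tfrac12(1-\varepsilon/4)\sigma^2(a)(s-s_i)^2,\qquad(1-\varepsilon)e^{2\delta D}M_a(s)\le(1-\varepsilon/2)\sigma^2(a).$$
These inequalities give (8) for such pairs $(a,s)$. On all other pairs, $g_a(s)$ has a positive lower bound independent of $\delta$, while $R_n\le\delta^2$. Decreasing $\delta$ finishes the proof of (8).

**The left side of (3).** Let $B=2D^2\varepsilon^2$, and define $\Gamma_n$ by
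$$\Gamma_n''=1/R_n,\qquad\Gamma_n(s_1)=\Gamma_n(s_m)=-Bn^{1/3}.$$
The function $h_n=3n^{2/3}(\Gamma_n-\Gamma_{n+1})$ is concave, because $R_{n+1}\le R_n$. We have
$$\int_{\mathbb R}\partial_t\frac1{z^2+\omega^2t^{-2/3}}\,dz=\frac{\pi}{3\omega}t^{-2/3}.$$
The integrand is positive, and its normalized mass concentrates at $z=0$ as $t\to\infty$. Consequently $-h_n''(s)\,ds$ converges weakly to a measure with mass $\pi/((1-\varepsilon)\omega_i)$ at each $s_i$. Also $h_n(s_1)=h_n(s_m)\to B$.

The functions $h_n$ are therefore uniformly Lipschitz, and converge uniformly to a concave piecewise linear function $h$. At an interior $s_i$, its slope drops by $W_i/(1-\varepsilon)$. By the definition of $W_i$ and concavity,
$$h(s_i)=B+\frac{\kappa_i}{1-\varepsilon},\qquad\max_{[0,1]}h=B+\frac{\kappa}{1-\varepsilon}.$$

We have $h(s_i)>\frac32\bar\sigma_i^2\omega_i^2$ for every $i$. This follows from (2) at interior points, and from $\bar\sigma_i\le D$ at the two ends. Hence, for some $c_1>0$ and all large $n$,
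$$\Gamma_{n+1}(s)-\Gamma_n(s)\le-\big(\tfrac12\bar\sigma_i^2\omega_i^2+c_1\big)n^{-2/3}+O(|s-s_i|\,n^{-2/3}).$$
The last term is at most $c_0(s-s_i)^2+O(n^{-4/3})$. Together with (8), this proves (3) near the contact points. Elsewhere, the left side of (3) tends to zero uniformly, and its right side is at least $c_0$.

Finally, $n^{-1/3}\Gamma_n\to-h$ uniformly. By (6),
$$\liminf_n n^{-1/3}\log v_n(0)\ge-2D^2\varepsilon^2-\frac\kappa{1-\varepsilon}.$$
Let $\varepsilon\downarrow0$. ∎

## Appendix D. Proof of Theorem 2 for $m\le2$

### D.1 One contact point

The upper bound follows from Lemma 4. For the lower bound, write $z=s-s_1$ and
$$\gamma(s)=\frac{\underline\sigma_1^2z^2}{2(1+A|z|)},\qquad\gamma''(s)=\frac{\underline\sigma_1^2}{(1+A|z|)^3}.$$
For large $A$, Taylor's formula near $s_1$ and compactness elsewhere give two bounds on $[0,1]$. If $a$ is optimal, then $g_a-\gamma\ge c|z|^3$. Otherwise $g_a-\gamma\ge c$.

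Take $\Gamma_n=n\gamma-b_n$. Then $R_n=1/(n\gamma'')$ and $\lambda_n=O(1/n)$. For optimal $a$,
$$g_a-\gamma-\tfrac12e^{\lambda_nD}R_nM_a\ge c|z|^3-\frac\rho{2n}-O\Big(\frac{|z|}n+\frac1{n^2}\Big)\ge-\frac\rho{2n}-Bn^{-3/2}$$
for some $B>0$. For other $a$, the left side is positive for large $n$. Thus (3) holds with $b_{n+1}-b_n=\rho/(2n)+Bn^{-3/2}$. Now (6) gives $v_n(0)\gtrsim n^{-\rho/2}$. ∎

### D.2 Two contact points: upper bound

We use the standard ballot estimate [18, Appendix A]. A centered, nondegenerate random walk with bounded steps, started in $[0,D]$, satisfies
$$\mathbb P(X_0,\dots,X_k\ge0,\ X_k\in[y,y+1])=O\big((1+y)(k+1)^{-3/2}\big),\tag{9}$$
uniformly in $y\ge0$ and in the starting point.

Use the threshold design of Section 4.3, and let $\psi(x)=\min(e^{s_1x},e^{s_2x})$. Let $X$ be the Markov chain whose increment is that of the selected experiment $a$, tilted by $s(a)$. A *crossing* is a step between $[0,\infty)$ and $(-\infty,0)$, in either direction. Let $Z_n$ be the product of $e^{-(s_2-s_1)|X_k|}$ over crossing times $k\le n$.

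With $\beta=\min(s_1,1-s_2)$, we have $v_0(x)\le\psi(x)e^{-\beta|x|}$. Applying (1) at each step gives
$$v_n(0)\le U_n:=\sup_{|x|\le D}\mathbb E_x\big[Z_ne^{-\beta|X_n|}\big]\le1 .$$

Let $\tau$ be the second crossing time. Every crossing starts and ends in $[-D,D]$. The convolution of two sequences of order $O((k+1)^{-3/2})$ has that same order. Therefore (9) gives, uniformly for $|x|\le D$,
$$\mathbb P_x(\tau=k)=O(k^{-3/2}),\qquad\mathbb E_x[e^{-\beta|X_n|};\tau>n]=O((n+1)^{-3/2}).$$

There is also $q<1$ with $\mathbb E_xZ_\tau\le q$ for all such $x$. Indeed, choose $d>0$ so that both increment laws give positive mass to each of $(2d,\infty)$ and $(-\infty,-2d)$. Either the first crossing lands at distance at least $d$ from zero, or the next step crosses back and does so with probability bounded below.

Put $U_n^*=\max_{k\le n}(k+1)^{3/2}U_k$. Apply the Markov property at $\tau$, separating the cases $\tau>n$, $\tau\le\delta n$ and $\delta n<\tau\le n$. This yields
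$$(n+1)^{3/2}U_n\le O(1)+q(1-\delta)^{-3/2}U_n^*+O(\delta^{-3/2})\sum_{j<n}U_j .$$
For any integer $j_0\ge1$, the sum is at most $j_0+2U_n^*/\sqrt{j_0}$. Choose $\delta$ small and then $j_0$ large. We obtain $U_n^*\le O(1)+q'U_n^*$ with $q'<1$. Hence $U_n=O(n^{-3/2})$. ∎

### D.3 Two contact points: lower bound

**Step 1: a profile that does not depend on time.** Let $h(y)=\log(y-\sqrt y)$. As $y\to\infty$,
$$h'=y^{-1}+O(y^{-3/2}),\qquad h''\sim-y^{-2},\qquad h'''=O(y^{-3}),\qquad h''+h'^2\ge\tfrac14y^{-5/2}.$$
Define $\ell$ by $\ell(0)=0$ and
$$\ell'(x)=\begin{cases}s_1+h'(x-x_0),&x\ge x_0+y_0,\\ s_2-h'(-x-x_0),&x\le-x_0-y_0,\end{cases}$$
with $\ell'$ continuous and affine in between. Let $R(x)$ be the Lipschitz constant of $\ell'$ on $[x-D,x+D]$. Choose $y_0$ large and then $x_0$ large. We claim that
$$g_a(\ell'(x))-\tfrac12R(x)M_a(\ell'(x))\tag{10}$$
has a positive lower bound on each compact interval, for all $a$.

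Suppose first that $y=x-x_0\ge y_0$. If $a$ is optimal with tilt $s_1$, then (10) is at least $\frac12\sigma^2(a)(h'^2+h'')(y)-O(y^{-3})\ge cy^{-5/2}$. For other $a$, the function $g_a$ is bounded below near $s_1$, and $R(x)$ is small. The negative half-line is symmetric.

In the middle interval, $|\ell''|=O(1/x_0)$. Within distance $D$ of a junction, the slope differs from its junction value by $O(1/x_0)$, and $R$ is no larger than at the junction. Positivity therefore persists. Further inside, $R=O(1/x_0)$, while the slope stays in a compact subinterval of $(s_1,s_2)$ that does not depend on $x_0$. Every $g_a$ is positive on that subinterval. This proves the claim.

**Step 2: the comparison function.** Write $\underline\sigma=\underline\sigma_1$ for $x\ge0$ and $\underline\sigma=\underline\sigma_2$ for $x<0$. Set
$$f_n(x)=\ell(x)-\frac{x^2}{2\underline\sigma^2n}-\frac{A|x|^3}{n^2}-b_n,\qquad b_n=\frac{3\rho}2\log n-Bn^{-1/4}.$$
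We choose, in order, a small $\delta$ and large $A,x_1,B,n_0$. We will prove that, for $n\ge n_0$ and all $a$,
$$T_ae^{f_n}(x)\ge e^{f_{n+1}(x)}\qquad\text{whenever }|x|\le2n/\sqrt A.\tag{11}$$

This suffices. For $|x|>2n/\sqrt A$ and large $n$, the bound $\ell(x)\le|x|$ and (5) give
$$f_{n+1}(x)\le-2|x|\le\log v_{n+1}(x).$$
Inequality (5) also gives $v_{n_0}\ge\theta e^{f_{n_0}}$ for some $\theta\in(0,1]$. Induction then yields $v_n\ge\theta e^{f_n}$, so $v_n(0)\gtrsim n^{-3\rho/2}$.

**Step 3: proof of (11).** For $|x|\le x_1$, the slope and curvature of $f_n$ differ from those of $\ell$ by $O(1/n)$, and $f_{n+1}-f_n=O(1/n)$. Step 1 and Lemma 5 prove (11) there for large $n$.

By symmetry, it remains to treat $x_1<x\le2n/\sqrt A$. Put
$$r=\frac xn,\qquad u=\frac r{\underline\sigma^2}+3Ar^2,\qquad\zeta=h'(x-x_0),\qquad E=\frac{r^2}{2\underline\sigma^2}+2Ar^3 .$$
For large $A$, we have $u\le13$ and $E\le ur\le26/\sqrt A$. Take $x_1\ge2x_0$ large enough that $\zeta\le\delta/2$.

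The slope of $f_n$ at $x$ is $s=s_1+\zeta-u$. Its Lipschitz constant on $[x-D,x+D]$ is at most
$$\tilde R=-h''(x-x_0)+\frac1{\underline\sigma^2n}+O(x^{-3})+O_A\Big(\frac rn+\frac1{n^2}\Big).$$
Only constants marked $O_A$ depend on $A$. Also $f_{n+1}(x)-f_n(x)\le E-(b_{n+1}-b_n)$. By Lemma 5, it is enough to show that
$$G:=g_a(s)-\tfrac12\tilde RM_a(s)-E\ge-(b_{n+1}-b_n).\tag{12}$$

Suppose that $u>\delta$, or that $a$ is not an optimal experiment with tilt $s_1$. Then $g_a(s)\ge c(\delta)>0$. Taking $A,x_1,n_0$ large makes $G\ge0$, which gives (12).

In the remaining case, use
$$g_a(s)=\tfrac12\sigma^2(a)(\zeta-u)^2+O(|\zeta-u|^3),\qquad M_a(s)=\sigma^2(a)+O(|\zeta-u|).$$
Since $ux^{-2}\le u^3+x^{-3}$, we obtain
$$G\ge\frac{\sigma^2(a)}2\Big(u^2-2\zeta u+\frac{x^{-5/2}}4-\frac1{\underline\sigma^2n}\Big)-E-O(u^3+x^{-3})-O_A\Big(\frac rn+\frac1{nx}+\frac1{n^2}\Big).$$
Direct calculation gives
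$$\zeta u=\frac1{\underline\sigma^2n}+O_A\Big(\frac rn+\frac1{n\sqrt x}\Big),\qquad\frac{\underline\sigma^2u^2}2-E=Ar^3+\frac92A^2\underline\sigma^2r^4 .$$
Considering which of the two summands of $u$ is larger, and using $u\le\delta$, we also have
$$u^3\le8r^3/\underline\sigma^6+36\,\delta A^2r^4 .$$
For small $\delta$ and large $A$, the term $O(u^3)$ thus uses at most half of $\underline\sigma^2u^2/2-E$. For large $x_1$, the term $O(x^{-3})$ is at most $\underline\sigma^2x^{-5/2}/16$. Since $\underline\sigma^2\le\sigma^2(a)\le\rho\,\underline\sigma^2$,
$$G\ge\frac{Ar^3}2+\frac{\underline\sigma^2x^{-5/2}}{16}-\frac{3\rho}{2n}-O_A\Big(\frac rn+\frac1{n\sqrt x}+\frac1{n^2}\Big)\ge-\frac{3\rho}{2n}-O_A(n^{-5/4}).$$
The last step is Young's inequality, with exponents $(3,3/2)$ for $r/n$ and $(5,5/4)$ for $x^{-1/2}/n$. Taking $B$ large proves (12). ∎

### D.4 Proof of Corollary 3

The two experiments are $(\mathrm{Ber}(p),\mathrm{Ber}(q))$ and its reverse. They have the same Chernoff information, and their tilts are $s$ and $1-s$. By (7), $s-\frac12$ has the sign of $q(1-q)-p(1-p)$.

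If $p+q\ne1$, it follows that $m=2$ and $\rho=1$. Theorem 2 and Lemma 4 give the two rates. The same sign calculation shows that the design of Appendix D.2 pulls the arm with the smaller variance under the currently favored hypothesis. ∎
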